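# The efficient frontier of multi-period asset–liability management with bankrupt control can have exponentially many corners

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asset–liability management; Mean–variance formulation; Bankrupt control; Efficient frontier; Parametric programming; Lower bound

**Abstract.** We ask how far the solution of Li and Li's $T$-period mean–variance model with bankrupt control can be made explicit as a function of risk aversion. Without a liability, the efficient frontier has at most $2T-2$ corners and the initial investment is monotone in risk aversion. We construct a time-varying liability for which each of the $2^{T-1}$ sets of intermediate dates is the set of binding constraints somewhere on one frontier. In this example the initial investment crosses its whole admissible interval $2^{T-2}$ times. We also consider stationary markets that satisfy explicit nondegeneracy and Sharpe ratio conditions. Unless the liability is fairly priced, suitable tolerances and disaster levels produce at least $2^{T/2-O(1)}$ corners in every such market, including that of Li and Li's numerical example. The bounds concern the exact frontier, not its approximation.

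## 1. Introduction

An investor who uses mean–variance analysis usually wants to see the whole efficient frontier before settling on a degree of risk aversion. Markowitz [1] showed how to trace a constrained single-period frontier from one corner to the next. Li and Ng [2] obtained the unconstrained multi-period frontier in closed form. Zhu et al. [3] added bankrupt control, in the form of a Tchebycheff constraint at each intermediate date, and proposed a primal–dual method. Wei and Ye [4] treated Markov-modulated markets, and Cui et al. [5] gave a mean-field formulation.

For an investor with a liability, Leippold et al. [6] and Yi et al. [7] derived explicit frontiers without bankrupt control. Li and Li [8] combined a liability with bankrupt control, and Li et al. [9] later included cash flows. In the constrained models the strategy is explicit only after the Lagrangian multipliers have been found. Li and Li [8, Section 7] report that they could not obtain an analytical solution, and they compute the frontier on a grid. They also observe in their example that greater risk aversion lowers the mean and variance of the surplus at every date. This leaves two questions. Can the frontier be described by a short list of formulas? Is the observed monotonicity a property of the model?

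Exponentially long solution paths are known for other problems. Murty [10] and Fathi [11] constructed them for linear complementarity problems, Gärtner et al. [12] for support vector machines, and Mairal and Yu [13] for the Lasso. We borrow their idea of doubling a path with each new constraint. Their constructions are free to design a large data matrix. Here there are only two assets and one liability, returns are independent over time, and each date carries one constraint of a prescribed form.

To our knowledge, no lower bound has been given for the frontier under bankrupt control. We show that both questions have a positive answer without a liability and a negative answer with one. Our first construction attains the largest possible number of binding sets. Our second leaves the market and the liability as given, subject to explicit conditions, and chooses only the parameters of the control.

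Section 2 formulates the problem. Section 3 gives the linear upper bound, and Section 4 solves an auxiliary problem. Sections 5 and 6 contain the two lower bounds. Section 7 applies them to the data of [8], and Section 8 concludes. The longer proofs are in the appendices.

## 2. Problem formulation

We use the model of [8]. Wealth, liability and surplus satisfy

$$x_{t+1}=r_t^0x_t+r_t^1u_t,\qquad l_{t+1}=q_tl_t,\qquad s_t=x_t-l_t .$$

Here $r_t^0$ and $q_t$ are gross returns, $r_t^1$ is the excess return of the second asset, and $u_t$ is the amount invested in that asset. Strategies are adapted and square integrable. The vectors $(r_t^0,r_t^1,q_t)'$ are independent over $t$ and have positive definite second moment matrices. We assume $\mathrm E[r_t^1]\ne0$ and $\mathrm{Var}(r_t^1)>0$.

Let $\omega_T>0$ be the risk aversion and put $\tau=1/\omega_T$. Given tolerances $\alpha_t\in(0,1)$ and disaster levels $b_t$, problem (GMV($\tau$)) is

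$$\begin{cases}\min\limits_u & f_\tau=\mathrm{Var}(s_T)-\tau\mathrm E[s_T]\\ \text{subject to} & g_t=\mathrm{Var}(s_t)-\alpha_t(\mathrm E[s_t]-b_t)^2\le0,\quad \mathrm E[s_t]\ge b_t\quad(t=1,\dots,T-1).\end{cases}$$

The Tchebycheff inequality requires $\mathrm E[s_t]>b_t$, which is assumed in [8]. It holds strictly at all the solutions we construct.

The *binding set* at $\tau$ is the set of dates with $g_t=0$ at the optimum. A *corner* is a value of $\tau$ at which the optimal $\mathrm E[s_T]$ has different left and right derivatives. Since $d\mathrm{Var}(s_T)/d\mathrm E[s_T]=\tau$ along the frontier, the curvature of the frontier jumps at a corner. No analytic arc of the frontier extends across it.

We introduce the notation

$$y_t=\frac{r_t^1}{\sqrt{\mathrm E[(r_t^1)^2]}},\qquad \bar r_t=r_t^0-\mathrm E[r_t^0y_t]\,y_t,\qquad v_t=\sqrt{\mathrm E[(r_t^1)^2]}\,u_t+\mathrm E[r_t^0y_t]\,x_t,$$

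$$\mu_t=\mathrm E[y_t],\quad \nu_t=\mathrm E[y_tq_t],\quad a_t=\mathrm E[\bar r_t],\quad d_t=\mathrm E[\bar r_tq_t],\quad \rho_t=\mathrm E[\bar r_t^2].$$

Then $0<\mu_t^2<1$, $\rho_t>0$, $\mathrm E[\bar r_ty_t]=0$ and $x_{t+1}=\bar r_tx_t+y_tv_t$. We take $v$ as the strategy. With $z_t=(\mathrm E[x_t],\mathrm E[x_tl_t])'$ and $D_t=\mathrm{diag}(a_t,d_t)$, independence gives

$$z_{t+1}=D_tz_t+\begin{pmatrix}\mu_t\mathrm E[v_t]\\ \nu_t\mathrm E[v_tl_t]\end{pmatrix},\qquad \mathrm E[x_{t+1}^2]=\rho_t\mathrm E[x_t^2]+\mathrm E[v_t^2].\tag{1}$$

Write $x_t^w$ and $z_t^w$ for the quantities generated by a strategy $w$ from zero initial wealth. Replacing $v$ by $v+w$ adds $x_t^w$ to $s_t$. Define

$$H_0=0,\qquad H_{t+1}=\mu_t^2+a_t^2H_t/\rho_t .$$

Let $\mathcal V$ be the finite-dimensional space of strategies with $v_t\in\mathrm{span}(1,l_t)$ for all $t$.

**Lemma 2.1.**

(i) *$H_t<1$, and $(\mathrm E[x_t^w])^2\le H_t\mathrm E[(x_t^w)^2]$ for every $w$.*

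(ii) *If (GMV($\tau$)) is feasible, it has a unique solution, which lies in $\mathcal V$ and is continuous in $\tau$.*

(iii) *Consider minimizing $f_\tau$ on $\mathcal V$ subject to $g_t\le0$ for all $t$. A Karush–Kuhn–Tucker (KKT) point of this problem at which all $\mathrm E[s_t]>b_t$ solves (GMV($\tau$)).*

**Proof.** Bessel's inequality gives $\mu_t^2+a_t^2/\rho_t\le1$. Together with $\mu_t^2<1$, this yields $H_t<1$ by induction. The second claim in (i) follows by induction from (1) and the Cauchy–Schwarz inequality.

By (i) and (1), $f_\tau$ is strongly convex. The two constraints at date $t$ are equivalent to the convex constraint $\sqrt{\mathrm{Var}(s_t)}-\sqrt{\alpha_t}(\mathrm E[s_t]-b_t)\le0$. This gives existence, uniqueness and continuity. Projecting each $v_t$ onto $\mathrm{span}(1,l_t)$ preserves every $z_t$ and increases no $\mathrm E[x_t^2]$, which proves (ii).

Where $g_t=0$ and $\mathrm E[s_t]>b_t$, the gradient of $g_t$ is a positive multiple of the gradient of the convex constraint. This proves (iii). □

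The bound in (i) is attained by a deterministic $w$. Thus $H_t/(1-H_t)$ is the largest squared Sharpe ratio of a zero-cost strategy over $t$ periods.

## 3. Bounding the frontier when the liability is absent or fairly priced

We call the liability *fairly priced* in a period if $d_t=\rho_t$. When $r_t^0$ is riskless, this is the beta relation

$$\mathrm E[q_t]-r_t^0=\frac{\mathrm{Cov}(q_t,r_t^1)}{\mathrm{Var}(r_t^1)}\,\mathrm E[r_t^1].$$

An exogenous liability has no reason to satisfy it. The following theorem is the benchmark for our lower bounds.

**Theorem 3.1.** *Suppose that the problem is feasible, and that either $l_0=0$ or $d_t=\rho_t$ for all $t$. Then the optimal $\mathrm E[s_T]$ is piecewise affine in $\tau$, with at most $2T-2$ corners. The optimal $u_0$ and each optimal $\mathrm E[s_t]$ are monotone in $\tau$.*

**Proof.** See Appendix A. □

## 4. Solving an auxiliary problem

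Consider a finite-dimensional problem

$$\min_w\ F(w)-\theta\sigma(w)\qquad(\theta\in\mathbb R)$$

with finitely many equality and inequality constraints. Here $\sigma$ is linear, and $F$ and the constraint functions are polynomials of degree at most two. We call the problem *regular* if the following hold.

(a) The constraints are affine and feasible, and $F$ is strictly convex on the set defined by the equalities. For each $\theta$, the active constraint gradients at the solution are linearly independent.

(b) Finitely many *breakpoints* divide the $\theta$-axis into open intervals, called *pieces*. On each piece the set of active inequalities is constant and their multipliers are positive.

(c) At each breakpoint exactly one active inequality has a zero multiplier. It is active on just one of the two adjacent pieces.

Our auxiliary problem is the chain problem (C$_n(\theta)$):

$$\begin{cases}\min\limits_{\sigma,\zeta}&\dfrac12\sum\limits_{j=1}^n(h_j\sigma_j^2+\zeta_j^2)-\sum\limits_{j=2}^nk_j\sigma_{j-1}\sigma_j-\theta\sigma_n\\ \text{subject to}&A_j\sigma_{j-1}+B_j\sigma_j+C_j\zeta_j\le e_j\quad(j=2,\dots,n),\end{cases}$$

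together with a first constraint of one of two types:

$$\text{(I)}\quad \sigma^-\le\sigma_1\le\sigma^+\ \ (\sigma^-<\sigma^+),\qquad\qquad\text{(II)}\quad B_1\sigma_1+C_1\zeta_1\le0\ \ (B_1\ne0).$$

For $h_1>0$, problem (C$_1$) is regular. It has three pieces in case (I) and two in case (II). On the piece where the first constraint is slack, $\sigma_1=\theta/h_1$.

**Lemma 4.1.** *Suppose that the objective of (C$_n$) is strictly convex and that*

$$k_j\ne0,\qquad A_jB_j/k_j>C_j^2\qquad(j=2,\dots,n).\tag{2}$$

*Then $e_2,\dots,e_n$ can be chosen so that (C$_n$) is regular and the $\theta$-axis splits into $2^{n-1}$ consecutive intervals, called laps, with the following properties.*

(i) *Inside a lap, the set of active constraints among $j=2,\dots,n$ is constant. Every subset of $\{2,\dots,n\}$ occurs on one lap.*

(ii) *On each lap, $(\sigma_1,\zeta_1)$ solves (C$_1(\psi)$), where $\psi$ is a strictly monotone, piecewise affine function of $\theta$ whose range meets every piece of (C$_1$). Its direction alternates from lap to lap.*

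**Proof.** See Appendix B. □

The next lemma transfers this structure to nearby nonlinear problems. It is a version of standard sensitivity analysis [14].

**Lemma 4.2.** *Let a regular problem be given, and let $\Theta$ be a compact interval containing its breakpoints in its interior. Perturb the coefficients of $F$ and of the constraints, allowing quadratic terms. If the perturbation is small enough, the new problem has a continuous path $w(\theta)$ of KKT points on $\Theta$ with the same sequence of active sets. At every change of active set, $\sigma(w(\theta))$ has different one-sided derivatives. As the perturbation tends to zero, the breakpoints converge, and the solution and multipliers belonging to each piece converge in $C^1$.*

**Proof.** See Appendix C. □

## 5. Constructing a frontier with all binding sets

We take the first asset to be riskless with $r_t^0=1$, which amounts to discounting. All disaster levels are zero, as in the example of [8].

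**Theorem 5.1.** *Let $T\ge2$ and $r_t^0=1$. Let the $r_t^1$ be bounded and identically distributed, with Sharpe ratio $S\ne0$. Let $\alpha,\delta\in(0,1)$ with $\alpha S^2<1$. Then there are liability returns satisfying the assumptions of Section 2 and $|q_t-1|<\delta$, initial values $l_0>0$ and $x_0=l_0+1$, and tolerances with $|\alpha_t-\alpha|<\delta$, such that the following hold with $b_t=0$.*

(i) *Each of the $2^{T-1}$ subsets of $\{1,\dots,T-1\}$ is the binding set on an open interval of $\tau$.*

(ii) *The frontier has at least $3\cdot2^{T-2}-1$ corners.*

(iii) *The constraint at date 1 confines $u_0$ to a compact interval, whose length is positive and depends only on $\alpha$ and the risky asset. Along some increasing sequence of $2^{T-2}+1$ values of $\tau$, the optimal $u_0$ alternates between the two endpoints.*

**Proof.** See Appendix D. □

**Remark 5.1.** The count in (i) cannot be exceeded. By (ii), any method that lists the analytic arcs of the frontier produces exponentially many of them. By (iii), the swings in $u_0$ do not shrink relative to the initial surplus as $T$ grows. The example is nevertheless a worst case. Its liability is very large relative to the initial surplus, and the liability shocks grow geometrically over time.

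**Remark 5.2.** The phenomenon is not caused by a duality gap. If $\alpha$ and $\delta$ are small enough that $(1+\alpha_t)H_t\le1$ for all $t<T$, each $g_t$ is convex by Lemma 2.1(i). The strategies in Theorem 5.1 then also solve the Lagrangian problems of [8] at the optimal multipliers.

## 6. The lower bound in a given market

We now fix the market and the liability. Both assets may be risky.

**Theorem 6.1.** *Let the returns, $x_0$ and $l_0\ne0$ be given. Suppose that $\mathrm{Var}(q_0)>0$, that $a_t>0$ and $\nu_td_t\ne0$ for all $t$, and that $d_{T-1}\ne\rho_{T-1}$. Let $n\ge1$ be such that $t_0=T-2n\ge2$ and $H_t>1/2$ for $t_0\le t<T$. Then there are tolerances $\alpha_t\in(0,1)$ and disaster levels $b_t\in\mathbb R$ for which the following hold.*

(i) *At least $2^n$ different binding sets occur, each on an open interval of $\tau$.*

(ii) *The frontier has at least $2^n-1$ corners.*

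(iii) *There are $2^{n-1}$ successive disjoint intervals of $\tau$ on which the optimal $\mathrm E[s_{t_0+1}]$ is strictly monotone, in alternating directions.*

**Proof.** See Appendix E. □

The condition $H_t>1/2$ says that some zero-cost strategy has Sharpe ratio above one over $t$ periods. Call the market *stationary* if the first two moments of the returns do not depend on $t$. Then $H_t$ is nondecreasing. If in addition $r_t^0$ is riskless and positive, then $a>0$ and $H_t=1-(1-\mu^2)^t\to1$. Theorems 3.1 and 6.1 give the following dichotomy.

**Corollary 6.2.** *Consider a stationary market with $l_0\ne0$, $\mathrm{Var}(q)>0$, $a>0$, $\nu d\ne0$, and $H_{t_*}>1/2$ for some $t_*\ge2$. If $d=\rho$, every feasible choice of $(\alpha_t,b_t)$ gives at most $2T-2$ corners. If $d\ne\rho$ and $T\ge t_*+2$, some choice gives at least $2^{\lfloor(T-t_*)/2\rfloor}-1$ corners.*

**Remark 6.1.** The proof of Theorem 6.1 is local. Its corners lie in a short interval of $\tau$, and we claim no lower bound on the size of the oscillations in (iii).

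## 7. A numerical example

The market in [8, Section 7], taken from [7], has two risky assets and a liability. Their expected returns are $1.159$, $1.243$ and $1.224$, and their covariance matrix is

$$\begin{pmatrix}0.0148&0.0185&0.0146\\0.0185&0.0855&0.0105\\0.0146&0.0105&0.0288\end{pmatrix}.$$

(1) *The given market.* These data give

$$\mathrm E[(r^0)^2]=1.358081,\quad \mathrm E[r^0r^1]=0.101056,\quad \mathrm E[(r^1)^2]=0.070356,$$

$$\mathrm E[r^0q]=1.433216,\quad \mathrm E[r^1q]=0.098716 .$$

**Table 1.** The parameters of Corollary 6.2, rounded to four decimals.

| $\mu^2$ | $\nu$ | $a$ | $\rho$ | $d$ | $H_6$ | $H_7$ |
|---|---|---|---|---|---|---|
| 0.1003 | 0.3722 | 1.0383 | 1.2129 | 1.2914 | 0.4574 | 0.5069 |

By Table 1, Corollary 6.2 applies with $t_*=7$ and $d\ne\rho$. It says nothing about the horizon $T=4$ used in [8]. For $T=47$, some choice of the control parameters produces at least $2^{20}-1$ corners. With the same assets and no liability, there are at most 92.

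(2) *The size of the swings.* In Theorem 5.1, take $\alpha=0.1$ and an excess return with the same mean $0.084$ and variance $0.0633$ as above. By Appendix D, the interval in part (iii) is a translate of

$$\{\eta:\ 0.0633\eta^2+0.05\le0.1(1+0.084\eta)^2\}.$$

Each swing of the initial investment is therefore about $1.81$ times the initial surplus.

## 8. Conclusion

Adding a liability to the mean–variance model with bankrupt control changes the worst-case number of corners from at most linear to exponential. Every binding set can occur on a single frontier, and greater risk aversion can move the initial investment back and forth exponentially often. Hence the solution of [8] cannot in general be improved to a short list of analytic arcs, and the monotonicity seen in its example does not extend to the model.

For one value of risk aversion, the problem remains a convex program in $O(T)$ variables. We do not know whether the exponent $T/2$ in Corollary 6.2 can be raised to $T$. It is also open whether exponential growth is possible when the market, the tolerances and the disaster levels are all constant in time.

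## Appendix A. The proof of Theorem 3.1

We use the clipping argument familiar from dynamic programming on scalar chains; see, for example, [15]. Put $\tilde v_t=v_t-\nu_tl_t$. Then

$$s_{t+1}=\bar r_ts_t+y_t\tilde v_t+(\bar r_t+\nu_ty_t-q_t)l_t .$$

The last term vanishes if $l_0=0$. If $d_t=\rho_t$, its first factor is orthogonal to $\bar r_t$ and $y_t$. In either case, up to a term independent of the strategy,

$$\mathrm E[(s_{t+1}-\gamma)^2]=\rho_t\mathrm E[(s_t-a_t\gamma/\rho_t)^2]+\mathrm E[(\tilde v_t-\mu_t\gamma)^2].\tag{A.1}$$

Let $M_t(\gamma)$ be the mean of $s_t$ when $\mathrm E[(s_t-\gamma)^2]$ is minimized under the constraints at dates $1,\dots,t$, with $M_0=s_0$. Define $\hat M_t$ in the same way without the constraint at date $t$. By (A.1),

$$\hat M_{t+1}(\gamma)=a_tM_t(a_t\gamma/\rho_t)+\mu_t^2\gamma+\text{const}.$$

Suppose that $M_t$ is continuous, nondecreasing and piecewise affine with at most $2t$ breakpoints. Then $\hat M_{t+1}$ has the same properties and is an increasing bijection of $\mathbb R$.

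Let $V(m)$ be the least value of $\mathrm E[s_{t+1}^2]$ given $\mathrm E[s_{t+1}]=m$ and the constraints up to date $t$. It is convex, with $V'=2\hat M_{t+1}^{-1}$. The means compatible with the constraint at date $t+1$ form the set

$$I=\{m\ge b_{t+1}:\ V(m)-m^2\le\alpha_{t+1}(m-b_{t+1})^2\}.$$

This set is closed. It is an interval because it is an affine image of a convex set of strategies. Hence $M_{t+1}(\gamma)$ is the point of $I$ nearest to $\hat M_{t+1}(\gamma)$. This adds at most two breakpoints and completes the induction. Moreover, the constrained minimizer coincides with the minimizer without the last constraint for the target $\hat M_{t+1}^{-1}(M_{t+1}(\gamma))$, which is monotone in $\gamma$.

The solution of (GMV($\tau$)) minimizes $\mathrm E[(s_T-\gamma)^2]$ on the feasible set for $\gamma=\mathrm E[s_T]+\tau/2$, since the two objectives have the same gradient there. The optimal $\mathrm E[s_T]$ is nondecreasing in $\tau$, so $\gamma$ is strictly increasing. The relations $\mathrm E[s_T]=\hat M_T(\gamma)$ and $\tau=2(\gamma-\hat M_T(\gamma))$ now give the first claim.

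Going backward through (A.1), the target at every date is monotone in $\gamma$. Hence so is every $\mathrm E[s_t]$. Finally, $u_0$ is an affine function of $\mathrm E[s_1]$. □

## Appendix B. The proof of Lemma 4.1

We use induction on $n$, the case $n=1$ being clear. The quadratic form of (C$_{n-1}$) is a restriction of that of (C$_n$), so the induction hypothesis applies to it. Let $\Sigma(\psi)$ be the optimal $\sigma_{n-1}$ in (C$_{n-1}(\psi)$). This function is continuous, piecewise affine and nondecreasing.

By (2), every $B_j\ne0$. The constraints are therefore triangular in the $\sigma_j$, so they are feasible and the active gradients are independent. Thus (C$_n(\theta)$) has exactly one KKT point, multipliers included, for each $\theta$.

Drop the index $n$ from the coefficients, and let $\lambda$ be the multiplier of the last constraint. The KKT conditions for the earlier variables are those of (C$_{n-1}(\psi)$) with $\psi=k\sigma_n-A\lambda$. The remaining stationarity conditions are

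$$\zeta_n=-C\lambda,\qquad \theta=h\sigma_n-k\Sigma(\psi)+B\lambda .$$

Substituting $\sigma_n=(\psi+A\lambda)/k$, the last constraint becomes

$$\chi(\psi)+c\lambda\le e,\qquad\text{where}\quad \chi(\psi)=A\Sigma(\psi)+\frac Bk\psi,\quad c=\frac{AB}k-C^2>0 .$$

Since $A$ and $B/k$ have the same sign, $\chi$ is a strictly monotone bijection of $\mathbb R$. Choose $e$ so large that the open half-line $\{\chi<e\}$ contains all breakpoints of (C$_{n-1}$). By complementarity, the KKT points for all $\theta$ together correspond exactly to the pairs $(\psi,\lambda)$ with

$$\chi(\psi)\le e,\qquad \lambda=0\quad\text{or}\quad\lambda=(e-\chi(\psi))/c .$$

These pairs form a polygonal curve made of two copies of the half-line, joined at the endpoint. The function $\theta$ is continuous and piecewise affine on this curve. By existence and uniqueness of KKT points it is a bijection onto $\mathbb R$, so it is strictly monotone along the curve.

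As $\theta$ increases, $\psi$ therefore passes through all pieces of (C$_{n-1}$), turns around inside an unbounded piece, and passes through them again in reverse order. The last constraint is slack during one passage and has a positive multiplier during the other. The turning point is not a breakpoint of (C$_{n-1}$), so conditions (b) and (c) hold. Properties (i) and (ii) follow from those of (C$_{n-1}$). □

## Appendix C. The proof of Lemma 4.2

Let $I$ be the active set of a piece. Consider the stationarity equations together with the equality constraints and the constraints in $I$ written as equations. For the regular problem this is a nonsingular linear system, whose solution is affine in $\theta$. By the implicit function theorem and compactness, the perturbed system has a locally unique solution on all of $\Theta$, which converges in $C^1(\Theta)$ to the affine one. We call it branch $I$.

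Suppose that a breakpoint separates the active sets $I$ and $I\cup\{i\}$. Consider the slack of constraint $i$ on branch $I$ and its multiplier on branch $I\cup\{i\}$. In the regular problem these are nonconstant affine functions. They vanish at the breakpoint and are positive on opposite sides of it. After a small perturbation, each has exactly one zero, which is simple and near the breakpoint.

At the zero of the slack, branch $I$ also solves the system for $I\cup\{i\}$ with multiplier zero. By local uniqueness, the two zeros coincide and the branches meet there. On a given piece, every slack or inequality multiplier that does not switch at an endpoint is positive on the closure of the piece in $\Theta$, so it remains positive. The branches therefore join into the required path.

It remains to compare derivatives. In the regular problem, let $Q$ be the Hessian of $F$. The derivative $\dot w_I$ is the unique maximizer of $\sigma(p)-\frac12p'Qp$ over directions $p$ tangent to the equalities and to the constraints in $I$. The maximum is $\frac12\sigma(\dot w_I)$. The slack of constraint $i$ is nonconstant on branch $I$, so $\dot w_I$ is not tangent to that constraint. Hence $\sigma(\dot w_{I\cup\{i\}})<\sigma(\dot w_I)$. This strict inequality survives the perturbation. □

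## Appendix D. The proof of Theorem 5.1

After rescaling $u$, we may assume $r_t^1=y_t$. Then $\bar r_t=1-\mu y_t$, $a=\rho=1-\mu^2=\mathrm{Var}(y_t)$ and $\alpha\mu^2<\rho$. The set

$$J=\{\eta:\ \rho\eta^2+\alpha/2\le\alpha(1+\mu\eta)^2\}$$

is a compact interval with $0$ in its interior, and $1+\mu\eta>0$ on it.

**Step 1. The limit problem.** The liability constructed below has $\mathrm{Var}(l_t)>0$ for $t\ge1$. For $w\in\mathcal V$, put $\sigma_t=\mathrm E[x_t^w]$. Let $\hat w_t$ be the coefficient of $(l_t-\mathrm E[l_t])/\sqrt{\mathrm{Var}(l_t)}$ in $w_t$, with $\hat w_0=0$. Since $\sigma_{t+1}=\rho\sigma_t+\mu\mathrm E[w_t]$, the numbers $\sigma_1,\dots,\sigma_T,\hat w_1,\dots,\hat w_{T-1}$ are coordinates on $\mathcal V$. By (1),

$$\mathrm{Var}(x_{t+1}^w)=\rho\,\mathrm{Var}(x_t^w)+\frac\rho{\mu^2}(\sigma_{t+1}-\sigma_t)^2+\hat w_t^2 .\tag{D.1}$$

In these coordinates the variances do not depend on the liability. Consider the problem

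$$\begin{cases}\min&\mathrm{Var}(x_T^w)-\theta\sigma_T\\ \text{subject to}&\sigma_1/\mu\in J,\qquad-\dfrac\alpha2(\sigma_{t-1}+\sigma_t)\le e_t\quad(t=2,\dots,T-1).\end{cases}\tag{D.2}$$

In terms of the increments $\sigma_t-\sigma_{t-1}$, the constraint rows are multiples of $(2,\dots,2,1,0,\dots,0)$, the pattern used in [10,11].

Minimizing over $\sigma_T$ and the $\hat w_t$, which occur in no constraint, leaves a chain problem of type (I). It has $n=T-1$, $k_j>0$, $A_j=B_j=-\alpha/2$ and $C_j=0$, so the $\zeta_j$ play no role and (2) holds. Choose the $e_t$ by Lemma 4.1. Then (D.2) is regular. Fix an interval $\Theta$ as in Lemma 4.2, and fix $\tau^\circ>0$ with $\tau^\circ+\theta>0$ on $\Theta$.

**Step 2. The liability.** Put $\kappa=\alpha\mu/(2\rho)$, $\pi=1+\delta/2$ and $\Delta_0=\tau^\circ/(2\rho^T)$. Note that $\kappa^2\rho<\alpha$. Take bounded random variables $\xi_0,\dots,\xi_{T-2}$, independent of each other and of the asset returns, with

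$$\mathrm E[\xi_0]=0,\quad\mathrm{Var}(\xi_0)=\alpha/2,\qquad \mathrm E[\xi_t]=1-\kappa\mu,\quad\mathrm{Var}(\xi_t)=\alpha-\kappa^2\rho\quad(t\ge1).$$

For $t\ge1$, the variable $\kappa y_t+\xi_t$ has mean $1$ and variance $\alpha$.

Put $\phi_0=-\mu\Delta_0/(\pi-1)$ and $\phi_t=\kappa/(\pi-1)$ for $t\ge1$. For a large number $K$, define

$$l_0=K^{T-1},\qquad x_0=l_0+1,\qquad q_t=1+\frac{K^t}{l_0}(\phi_ty_t-\xi_t)\quad(t\le T-2).$$

Let $q_{T-1}$ be a fixed nonconstant variable, independent of all the others, with mean $\pi$ and $|q_{T-1}-1|<\delta$. The assumptions of Section 2 hold. For $t\le T-2$, we have $q_t\to1$ uniformly as $K\to\infty$.

**Step 3. A reference strategy.** Write $q_t=\pi_t+\chi_ty_t+\epsilon_t$, where $\pi_t,\chi_t$ are constants and $\epsilon_t$ is centered and independent of $y_t$. Put $\beta_t=\pi_t\cdots\pi_{T-1}$ and $\beta_T=1$. Define

$$u_t^\circ=\mu\Delta_t+\chi_t\beta_{t+1}l_t,\qquad \Delta_t=\gamma+\beta_tl_t-x_t^\circ,$$

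where the constant $\gamma$ gives $\Delta_0$ the value fixed above. Substitution yields

$$\Delta_{t+1}=\bar r_t\Delta_t+\beta_{t+1}l_t\epsilon_t .\tag{D.3}$$

Hence $\mathrm E[\Delta_T]=\tau^\circ/2$. Also $\mathrm E[\Delta_{t+1}x_{t+1}^w]=\rho\mathrm E[\Delta_tx_t^w]$, so $\mathrm E[\Delta_Tx_T^w]=0$. Since $\Delta_T=\gamma-s_T^\circ$, we get $2\mathrm{Cov}(s_T^\circ,x_T^w)=\tau^\circ\sigma_T$. Therefore

$$f_{\tau^\circ+\theta}(v^\circ+w)=f_{\tau^\circ+\theta}(v^\circ)+\mathrm{Var}(x_T^w)-\theta\sigma_T .\tag{D.4}$$

For $t\le T-2$,

$$s_{t+1}^\circ-s_t^\circ=\mu y_t\Delta_t+K^t\frac{l_t}{l_0}\big[(\beta_{t+1}-1)\phi_ty_t+\xi_t\big].$$

Let $K\to\infty$. For $1\le t\le T-1$ we have $\beta_t\to\pi$ and $l_t/l_0\to1$, and (D.3) gives $\Delta_t=O(K^{t-1})$, uniformly in the outcome. It follows that

$$s_1^\circ=1+\eta^\circ y_0+\xi_0\ \text{ with }\eta^\circ\to0,\qquad \frac{s_t^\circ}{K^{t-1}}\to\kappa y_{t-1}+\xi_{t-1}\quad(2\le t\le T-1).\tag{D.5}$$

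**Step 4. The constraints.** Set $\alpha_1=\alpha$. For the strategy $v^\circ+w$, the constraint at date 1 is exactly $\eta^\circ+\sigma_1/\mu\in J$. It confines $u_0$ to a translate of $J$. We write it as two affine inequalities, which does not change the KKT points.

For $2\le t\le T-1$, set

$$\alpha_t=\frac{\mathrm{Var}(s_t^\circ)+2K^{t-1}e_t}{(\mathrm E[s_t^\circ])^2}.$$

Then $\alpha_t\to\alpha$ by (D.5), and

$$\frac{g_t(v^\circ+w)}{2K^{t-1}}=-e_t+\mathrm{Cov}\Big(\frac{s_t^\circ}{K^{t-1}},x_t^w\Big)-\alpha_t\frac{\mathrm E[s_t^\circ]}{K^{t-1}}\sigma_t+\frac{\mathrm{Var}(x_t^w)-\alpha_t\sigma_t^2}{2K^{t-1}} .$$

The variable $\xi_{t-1}$ is independent of $x_t^w$, and

$$\kappa\,\mathrm{Cov}(y_{t-1},x_t^w)=\kappa\rho(\mathrm E[w_{t-1}]-\mu\sigma_{t-1})=\frac\alpha2(\sigma_t-\sigma_{t-1}).$$

By (D.1) and (D.5), the scaled constraint function converges coefficientwise to $-e_t-\frac\alpha2(\sigma_{t-1}+\sigma_t)$.

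Together with (D.4), this shows that the problem of Lemma 2.1(iii) at $\tau=\tau^\circ+\theta$ is an arbitrarily small perturbation of (D.2). For large $K$, Lemma 4.2 gives a path of KKT points. The path is bounded independently of $K$, so (D.5) and the definition of $J$ give $\mathrm E[s_t]>0$ on it for all $t<T$. By Lemma 2.1(iii), it consists of optimal strategies.

There are $2^{T-2}$ laps, one for each subset of $\{2,\dots,T-1\}$. Each lap has three pieces, on which $u_0$ is at one endpoint, in the interior, and at the other endpoint. The order reverses from lap to lap, and every change of piece is a corner. This proves (i)–(iii). □

## Appendix E. The proof of Theorem 6.1

Put $t_j=t_0+2j-1$ for $j=1,\dots,n$, so that $t_n=T-1$. The constraints at the dates $t_1,\dots,t_n$ will bind throughout the construction. Those at the dates $t_j-1$ will switch on and off.

**Step 1. The multipliers.** Let $\lambda_t>0$ at $t_1,\dots,t_n$, and let $\lambda_t=0$ at the other intermediate dates. Let $P_t=(c_t,1)'$ for $t_0\le t<T$. The numbers $c_t$ and $K$ are chosen later. Define $W_t>0$ and $p_t=(\gamma_t,\beta_t)'$ by

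$$W_T=1,\quad p_T=(K,1)',\qquad W_t=\lambda_t+\rho_tW_{t+1},\quad W_tp_t=\lambda_tP_t+W_{t+1}D_tp_{t+1},\tag{E.1}$$

where terms with $\lambda_t=0$ are omitted. For $t_0\le t<T$, put

$$N_t=p_t-P_t=\frac{W_{t+1}}{W_t}(D_tp_{t+1}-\rho_tP_t).\tag{E.2}$$

The numbers $W_t$ and $\beta_t$ depend on the multipliers but not on the $c_t$ or on $K$.

We choose the multipliers backward so that $d_t\beta_{t+1}\ne\rho_t$ for $t_0\le t<T$. This holds at $T-1$ by assumption. If it holds at $t=t_j$, then

$$\beta_t=1+\frac{W_{t+1}(d_t\beta_{t+1}-\rho_t)}{\lambda_t+\rho_tW_{t+1}}$$

is strictly monotone in $\lambda_t$. Since $\beta_{t-1}=d_{t-1}\beta_t/\rho_{t-1}$, the conditions at $t-1$ and $t-2$ exclude at most two values of $\lambda_t$.

Each $N_t$ now has a fixed nonzero second component. By (E.2), its first component can be prescribed freely through $c_t$. So $N_t$ can be made to span any line not parallel to $(1,0)'$.

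**Step 2. The directions.** For $t\ge1$ we have $\mathrm{Var}(l_t)>0$ and $\mu_t\nu_t\ne0$. By (1), the map $w_t\mapsto z_{t+1}^w-D_tz_t^w$ is then a bijection from $\mathrm{span}(1,l_t)$ to $\mathbb R^2$. Hence $w_0,z_2^w,\dots,z_T^w$ are coordinates on $\mathcal V$, and

$$\mathrm E[w_t^2]=|z_{t+1}^w-D_tz_t^w|_{\Gamma_t}^2$$

for a positive definite matrix $\Gamma_t$, where $|z|_\Gamma^2=z'\Gamma z$.

Let $\ell_j$ be the vector orthogonal to $N_{t_j}$ whose first component is $1$. By Step 1, its second component is at our disposal. On the subspace

$$\mathcal S=\{w\in\mathcal V:\ N_{t_j}'z_{t_j}^w=0,\ j=1,\dots,n\},$$

we have $z_{t_j}^w=\sigma_j\ell_j$ with $\sigma_j=\mathrm E[x_{t_j}^w]$.

Consider the form $\sum_{i=0}^{T-1}W_{i+1}\mathrm E[w_i^2]$ on $\mathcal S$. For $j\ge2$ and $t=t_j-1$, the variable $z=z_t^w$ enters only through

$$W_t|z-\sigma_{j-1}D_{t-1}\ell_{j-1}|_{\Gamma_{t-1}}^2+W_{t+1}|\sigma_j\ell_j-D_tz|_{\Gamma_t}^2 .\tag{E.3}$$

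Put

$$M=W_t\Gamma_{t-1}+W_{t+1}D_t\Gamma_tD_t,\qquad\varphi^-=W_t\Gamma_{t-1}D_{t-1}\ell_{j-1},\qquad\varphi^+=W_{t+1}D_t\Gamma_t\ell_j,$$

and let $\langle\cdot,\cdot\rangle$ be the inner product with matrix $M^{-1}$. Substitute $z=M^{-1}(\sigma_{j-1}\varphi^-+\sigma_j\varphi^+)+\tilde z$. Apart from multiples of $\sigma_{j-1}^2$ and $\sigma_j^2$, expression (E.3) becomes $\tilde z'M\tilde z-2k_j\sigma_{j-1}\sigma_j$. Moreover,

$$N_t'z=A_j\sigma_{j-1}+B_j\sigma_j+C_j\zeta_j ,$$

where $\zeta_j$ is one of two suitable $M$-orthonormal coordinates of $\tilde z$, and

$$k_j=\langle\varphi^-,\varphi^+\rangle,\quad A_j=\langle N_t,\varphi^-\rangle,\quad B_j=\langle N_t,\varphi^+\rangle,\quad C_j^2=\langle N_t,N_t\rangle .$$

The matrices $D_t$ are invertible. We can therefore choose $\ell_1,\ell_2,\dots$ successively so that $\varphi^-$ and $\varphi^+$ are neither parallel nor orthogonal in this inner product. Each choice has to avoid at most two values.

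Condition (2) is unchanged when $\varphi^-$, $\varphi^+$ or $N_t$ is multiplied by a nonzero number. To check it, we may assume that $\varphi^\pm$ are unit vectors with inner product $c\in(0,1)$. For $N_t=\varphi^-+\varphi^+$,

$$\frac{A_jB_j}{k_j}=\frac{(1+c)^2}{c}>2(1+c)=C_j^2 .$$

The inequality also holds for nearby directions. Hence some direction allowed by Step 1 satisfies (2).

For $j=1$, minimize over the coordinates preceding $z_{t_0}^w$. This replaces the first term of (E.3) by a positive definite form in $z$. The same calculation applies with $\varphi^-=0$, and we choose $N_{t_0}$ so that $B_1\ne0$. All the vectors $N_t$ are now fixed, independently of $K$.

**Step 3. The tolerances and disaster levels.** Given $K$, determine the $c_t$ backward from (E.2), and define

$$v_t^\circ=\mu_t\gamma_{t+1}+\nu_t\beta_{t+1}l_t,\qquad m_t=\mathrm E[s_t^\circ].$$

Let $\kappa_t=\prod_{i=t}^{T-1}a_i/\rho_i>0$. As $K\to\infty$, (E.1) and (E.2) show that $\gamma_t$ and $c_t$ both equal $K\kappa_t+O(1)$. Induction in (1) then gives

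$$m_t=K\kappa_tH_t+O(1),\qquad\mathrm{Var}(s_t^\circ)=K^2\kappa_t^2H_t(1-H_t)+O(K).$$

Put $\tau^\circ=2(K-m_T)$, and for $t_0\le t<T$ put

$$\alpha_t=\frac{(c_t-m_t)^2}{\mathrm{Var}(s_t^\circ)},\qquad b_t=m_t-\frac{\mathrm{Var}(s_t^\circ)}{c_t-m_t}.$$

Then $\alpha_t\to(1-H_t)/H_t\in(0,1)$. Fix $K$ so large that $\tau^\circ>0$, $\alpha_t\in(0,1)$ and $c_t>m_t$. We obtain

$$m_t>b_t,\qquad g_t(v^\circ)=0,\qquad\alpha_t(m_t-b_t)=c_t-m_t .$$

For $t<t_0$, take $\alpha_t=1/2$ and $b_t$ so low that both constraints are strict at $v^\circ$.

**Step 4. The linearized problem.** For $t_0\le t<T$, half the derivative of $g_t$ at $v^\circ$ in the direction $w$ is

$$L_t(w)=\mathrm E[(s_t^\circ-c_t)x_t^w]=U_t+N_t'z_t^w,$$

where we define $U_t=\mathrm E[x_t^\circ x_t^w]-p_t'z_t^w$ for all $1\le t\le T$. By (1) and the definition of $v^\circ$,

$$\mathrm E[x_{t+1}^\circ x_{t+1}^w]=\rho_t\mathrm E[x_t^\circ x_t^w]+p_{t+1}'(z_{t+1}^w-D_tz_t^w).$$

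Combining this with (E.1) gives

$$U_1=0,\qquad W_{t+1}U_{t+1}=W_tU_t-\lambda_tL_t(w).\tag{E.4}$$

This identity has two consequences. First, by induction, the equations $L_{t_j}(w)=0$ for $j=1,\dots,n$ define exactly $\mathcal S$. They are independent, since $\mathcal S$ has codimension $n$. On $\mathcal S$ all $U_t$ vanish, so $L_t(w)=N_t'z_t^w$ there.

Second, $U_T+\sum_t\lambda_tL_t(w)=0$ for every $w$. Here $2U_T=2\mathrm E[(s_T^\circ-K)x_T^w]$ is the derivative of $f_{\tau^\circ}$. Thus $v^\circ$ is a stationary point of the Lagrangian, and

$$\Big(f_{\tau^\circ+\varepsilon\theta}+\sum_t\lambda_tg_t\Big)(v^\circ+\varepsilon w)=\text{const}+\varepsilon^2\big(F(w)-\theta\mathrm E[x_T^w]\big),\tag{E.5}$$

where the constant does not depend on $w$ and

$$\begin{aligned}F(w)&=\mathrm{Var}(x_T^w)+\sum_t\lambda_t\big(\mathrm{Var}(x_t^w)-\alpha_t(\mathrm E[x_t^w])^2\big)\\&=\sum_{i=0}^{T-1}W_{i+1}\mathrm E[w_i^2]-(\mathrm E[x_T^w])^2-\sum_t\lambda_t(1+\alpha_t)(\mathrm E[x_t^w])^2 .\end{aligned}$$

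If $L_t(w)=0$, then $(c_t-m_t)\mathrm E[x_t^w]=\mathrm{Cov}(s_t^\circ,x_t^w)$. The Cauchy–Schwarz inequality then gives $\alpha_t(\mathrm E[x_t^w])^2\le\mathrm{Var}(x_t^w)$. Hence $F(w)\ge\mathrm{Var}(x_T^w)$ on $\mathcal S$, and $F$ is positive definite there.

Now consider, with $e_1=0$, the problem

$$\begin{cases}\min&F(w)-\theta\mathrm E[x_T^w]\\ \text{subject to}&L_{t_j}(w)=0,\qquad L_{t_j-1}(w)\le e_j\quad(j=1,\dots,n).\end{cases}\tag{E.6}$$

Restrict it to $\mathcal S$, use the coordinates of Step 2, and minimize over the variables that occur in no constraint. The last sum in $F$ changes only the coefficients of the $\sigma_j^2$. Since $\mathrm E[x_T^w]=a_{T-1}\sigma_n+\mu_{T-1}\mathrm E[w_{T-1}]$, minimizing over $w_{T-1}$ contributes a multiple of $\sigma_n^2$, a term depending only on $\theta$, and the term $-\theta a_{T-1}\sigma_n/(1-\mu_{T-1}^2)$.

After halving the objective and rescaling $\theta$ by a positive constant, we have a strictly convex chain problem of type (II) that satisfies (2). Choose $e_2,\dots,e_n$ by Lemma 4.1. Then (E.6) is regular and has $2^n$ pieces with distinct active sets.

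**Step 5. The original problem.** At each date $t=t_j-1$, replace $\alpha_t$ by $\alpha_t+2\varepsilon e_j/(m_t-b_t)^2$. This does not affect (E.5), because $\lambda_t=0$ at these dates. As $\varepsilon\downarrow0$, the polynomial $g_t(v^\circ+\varepsilon w)/(2\varepsilon)$ converges coefficientwise to $L_t(w)-e_j$ for $t=t_j-1$, and to $L_t(w)$ for $t=t_j$.

Use these polynomials as the constraints in (E.6), and apply Lemma 4.2 on a fixed interval $\Theta$. We obtain a path of KKT points $w(\theta)$ with multipliers $\tilde\lambda_t(\theta)$, all bounded as $\varepsilon\downarrow0$.

By (E.5), $v^\circ+\varepsilon w(\theta)$ is stationary for the original Lagrangian at $\tau=\tau^\circ+\varepsilon\theta$, with multipliers $\lambda_t+\varepsilon\tilde\lambda_t(\theta)/2$. For small $\varepsilon$ these multipliers are nonnegative. Also $\tau>0$, the tolerances lie in $(0,1)$, all $\mathrm E[s_t]>b_t$, and the constraints before $t_0$ remain strict. By Lemma 2.1(iii), the path is optimal.

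Lemma 4.2 now gives (i) and (ii). Each of the $2^{n-1}$ laps contains a piece on which the first chain constraint is slack. There $\sigma_1=\psi/h_1$ has a nonzero slope, whose sign alternates from lap to lap. Since $\mathrm E[s_{t_0+1}]=m_{t_0+1}+\varepsilon\mathrm E[x_{t_1}^w]$, the $C^1$ convergence in Lemma 4.2 gives (iii). □
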